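\documentclass[twoside]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cl}{\mathrm{r}}
\newcommand{\en}{\mathrm{e}}
\newcommand{\ns}{\mathrm{ns}}

\title{When Can Entanglement Enable Communication?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
N\"otzel constructed a classical multiple-access channel on which entangled modulators achieve positive rates and classically correlated modulators do not. Its jammer observes the environment and obeys a power constraint. We show that, when general classical codes are allowed, such an effect needs at least one of these two features, and that either one is enough.

Consider any finite arbitrarily varying multiple-access channel with i.i.d.\ states partially known to the senders, under the average error criterion. Let the jammer know only the code and have no power constraint. We prove that a sender who has a positive rate with no-signalling correlations among the senders also has one with randomness shared by the senders and hidden from the jammer. This holds both for causal and for non-causal state information. In the causal case we give a single-letter criterion for positivity, consisting of finitely many linear programs. The classical code may have to use past states, as Shannon strategies do not suffice.

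We then give two channels on which entanglement achieves positive rates while all classical codes fail, even non-causal ones. In one, the jammer is power constrained and observes nothing. In the other, he is unconstrained and observes one environmental bit per channel use in advance.
\end{abstract}

\section{Introduction}
What must a classical communication system look like if it is to work with entanglement and not at all without it?

Entanglement between senders is known to increase the rates of classical networks. Examples were given for interference channels in \cite{quek-shor} and for multiple-access channels in \cite{leditzky,seshadri}, and general bounds were proven in \cite{pereg-deppe-boche}. If the senders have causal state information, the gain can be unbounded \cite{yao-jafar}. The step from zero to a positive capacity is of a different kind. On a memoryless channel it is ruled out by linear algebra, since every no-signalling correlation is an affine combination of local ones \cite{alsafi-short}. A related impossibility result, in a model of information flow without a jammer, is due to Mestel \cite{mestel}.

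N\"otzel \cite{noetzel} obtained this step by adding a jammer. In his channel, Alice and Bob see the two questions of a CHSH game \cite{chsh} as channel states. Their modulators answer these questions symbol by symbol, and each lost game flips a bit on its way to the receiver Charlie. The jammer James differs in two ways from the adversary in the original arbitrarily varying channel (AVC) of Blackwell, Breiman and Thomasian \cite{bbt}. He has side information, which tells him where the flips are, and he has a power constraint. Both features are used in \cite{noetzel} to make his noise add to that of the environment. We ask whether they are needed. \emph{Can entanglement between the senders enable communication against a jammer who is blind and unconstrained?}

Linear algebra does not settle this question. A blind jammer can defeat a code by imitating it, which is possible when the channel is symmetrizable \cite{ericson,csiszar-narayan}. His imitation must be a probability distribution, and an affine combination of such distributions need not be one. It is therefore plausible that he could imitate all classical senders and still fail to imitate a Bell violation. For symbol-by-symbol modulation this does happen, as we show in Remark \ref{rem:memory}.

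Our main result is that it never happens for general codes. We allow any number of senders, any finite alphabets, and any joint distribution of the states. Against a blind and unconstrained jammer, the senders that can reach a positive rate are the same under shared randomness, entanglement and no-signalling correlations (Theorem \ref{thm:main}). For causal state information we identify these senders by a single-letter condition (Theorem \ref{thm:criterion}). Conversely, each of the two features of the jammer in \cite{noetzel} is enough, on a suitable channel, to separate entanglement from all classical codes (Theorem \ref{thm:examples}).

The idea behind the main result is that classical senders can use later channel uses to report earlier states. James can imitate the reports, but he then commits himself to fictitious states and has to imitate the senders \emph{conditionally} on them. Once all states are fixed, a nonlocal correlation is just a distribution on inputs, so he can imitate it as well. The difficulty is that James can also suppress the reports of some senders, and that a sender may become audible only after the states of others are known. We therefore follow two growing sets of senders, one in the true and one in the fictitious transmission.

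Without random states, positivity for the arbitrarily varying multiple-access channel was studied by Gubner \cite{gubner} and by Ahlswede and Cai \cite{ahlswede-cai}, with conferencing in \cite{wiese-boche}, and with constraints in \cite{pereg-steinberg-mac}. Encoders that causally observe the \emph{jammer's} symbols are treated in \cite{pereg-steinberg-si}; ours do not observe them. Chen and Boche \cite{chen-boche} use symmetrizability with respect to the pair of input and random state, for one sender who has to convey the state sequence. Corollary \ref{cor:generic} shows that this notion matters even if only a message is sent. Describing past states is known to improve on Shannon strategies for multiple-access channels without a jammer \cite{lapidoth-steinberg}. As in \cite{noetzel}, our receiver holds no part of the shared resource. For activation by entanglement shared with the receiver, see \cite{noetzel-seitz,yao-jafar-zero}.

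\section{Notation and Definitions}
All alphabets are finite. The probability distributions on $\mathbf S$ form the set $\mathcal P(\mathbf S)$, and $[K]:=\{1,\ldots,K\}$. The number of ones in a binary string $d^n$ is $|d^n|$. A function on a product set \emph{depends on} a coordinate if it takes different values at two points that differ only in that coordinate.

There are $K$ senders. Sender $k$ observes a state in $\mathbf X_k$ and chooses an input in $\mathbf A_k$. We write $x=(x_1,\ldots,x_K)\in\mathbf X$ and $a=(a_1,\ldots,a_K)$. The restrictions to $I\subset[K]$ are $x_I$ and $a_I$. The states are i.i.d.\ in time with law $p\in\mathcal P(\mathbf X)$, whose marginals are $p_I$. James chooses $s\in\mathbf S$, and Charlie receives $c\in\mathbf C$ through a memoryless channel $w(c|x,a,s)$.

A \emph{strategy} of length $n$ for sender $k$ is a map $T_k:\mathbf X_k^n\to\mathbf A_k^n$. It is \emph{causal} if its $j$-th output depends only on the first $j$ states. Strategies of length one are called Shannon strategies, and they form the set $\mathbf F_k$.

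\begin{definition}[Code]\label{def:code}
A code of length $n$ consists of message sets $[M_1],\ldots,[M_K]$, an encoder $Q(a^n|m,x^n)$ with $m=(m_1,\ldots,m_K)$, and a decoder that maps $c^n$ to an estimate of $m$.
\begin{enumerate}
\item The encoder is \emph{deterministic} if each sender $k$ uses a strategy determined by $m_k$. It is \emph{classical} if it is a mixture of deterministic encoders. It is causal if these strategies are causal.
\item It is \emph{entangled} if the senders share a quantum state and sender $k$ obtains $a_k^n$ from a local measurement that depends on $(m_k,x_k^n)$. In the causal case, $a_{k,j}$ is the outcome of a local instrument that is applied at time $j$ and depends on $(m_k,x_k^j)$.
\item It is \emph{no-signalling} if, for each $k$, the sum of $Q$ over $a_k^n$ does not depend on $(m_k,x_k^n)$. In the causal case we also require, for all $k$ and $j$, that the sum of $Q$ over $a_{k,j},\ldots,a_{k,n}$ does not depend on $x_{k,j},\ldots,x_{k,n}$.
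\end{enumerate}
\end{definition}
Each class is contained in the next. The mixture in 1) models randomness that is shared by the senders and known to neither Charlie nor James.

\begin{definition}[Capacities]\label{def:capacity}
Let $m$ be uniformly distributed. The \emph{error} of a code against a blind and unconstrained jammer is the maximum over $s^n\in\mathbf S^n$ of the probability that the decoder does not return $m$. The capacity of sender $k$ is the supremum of $\liminf_n\frac1n\log M_k$ over sequences of codes with error tending to zero. For causal classical, entangled and no-signalling codes it is denoted $C_k^\cl$, $C_k^\en$ and $C_k^\ns$. Without the causality requirement we write $\tilde C_k^\cl$, $\tilde C_k^\en$ and $\tilde C_k^\ns$.
\end{definition}
Only in Theorem \ref{thm:examples} and Lemma \ref{lem:epr} will the maximum run over other sets of jamming strategies.

The next definition describes a transmission in which the states and inputs of some senders are fixed.

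\begin{definition}[Views]\label{def:view}
Let $I\subset[K]$. An \emph{$I$-view} of length $n$ is a tuple
\begin{align*}
v=\big(x_I^n,a_I^n,(T_k)_{k\notin I}\big),
\end{align*}
where $p_I^{\otimes n}(x_I^n)>0$ and the $T_k$ are causal strategies. Its \emph{revealed part} is $(x_I^n,a_I^n)$. The set of these views is $\mathbf V_I^n$. Let $P_v$ be the law $p^{\otimes n}$ conditioned on $x_I^n$. Let $v(x^n)$ be the input sequence with components $a_k^n$ for $k\in I$ and $T_k(x_k^n)$ for $k\notin I$. For $q\in\mathcal P(\mathbf S^n)$, the output distribution is
\begin{align*}
W(v,q):=\sum_{x^n,s^n}P_v(x^n)\,q(s^n)\,w^{\otimes n}(\cdot|x^n,v(x^n),s^n).
\end{align*}
We write $W(v,s^n)$ if $q$ is a point mass.
\end{definition}
Thus an $\emptyset$-view is a tuple of causal strategies. For length one we have $\mathbf V_I^1=\mathbf Z_I\times\prod_{k\notin I}\mathbf F_k$, where $\mathbf Z_I$ is the set of revealed parts.

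\begin{definition}[Symmetrizers]\label{def:symmetrizer}
An \emph{$(I,J)$-symmetrizer} of length $n$ is a pair of maps $U:\mathbf V_J^n\to\mathcal P(\mathbf S^n)$ and $U':\mathbf V_I^n\to\mathcal P(\mathbf S^n)$ such that
\begin{align}\label{eq:sym}
W(v,U(v'))=W(v',U'(v))
\end{align}
for all $v\in\mathbf V_I^n$ and $v'\in\mathbf V_J^n$. It is \emph{closed} if $n=1$ and the distribution \eqref{eq:sym} is a function of the revealed parts of $v$ and $v'$ alone.
\end{definition}

\begin{definition}[Silencing]\label{def:silence}
Sender $k$ \emph{can be silenced} if there are $I\subset[K]\setminus\{k\}$ and $q\in\mathcal P(\mathbf S)$ such that $W(v,q)$, for $v\in\mathbf V_I^1$, is a function of the revealed part of $v$ alone.
\end{definition}
For fixed $I$ and $J$, the existence of a closed symmetrizer is a linear feasibility problem in $(U,U')$. For fixed $I$, silencing is a linear feasibility problem in $q$.

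\section{Results and Proof of Main Result}
\begin{theorem}\label{thm:main}
Let the jammer be blind and unconstrained. For every $(w,p)$ and every sender $k$,
\begin{align*}
C_k^\cl>0\ &\Leftrightarrow\ C_k^\en>0\ \Leftrightarrow\ C_k^\ns>0,\\
\tilde C_k^\cl>0\ &\Leftrightarrow\ \tilde C_k^\en>0\ \Leftrightarrow\ \tilde C_k^\ns>0.
\end{align*}
\end{theorem}
The causal case comes with an explicit criterion.
\begin{theorem}\label{thm:criterion}
Let the jammer be blind and unconstrained. For every sender $k$ the following are equivalent:
\begin{enumerate}
\item $C_k^\cl=0$.
\item $C_k^\ns=0$.
\item A closed $(I,J)$-symmetrizer exists for some $I,J\subset[K]$, or sender $k$ can be silenced.
\end{enumerate}
\end{theorem}
We derive both theorems from four lemmas, which are proven in Section \ref{sec:proofs}. The first one provides the attack.
\begin{lemma}\label{lem:attack}
If statement 3) of Theorem \ref{thm:criterion} holds, then every causal no-signalling code with $M_k\geq2$ has error at least $\frac14$.
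\end{lemma}
The second one is the central step. It describes what reports of past states force James to do.
\begin{lemma}\label{lem:report}
Suppose that $(I,J)$-symmetrizers of all lengths exist, but no closed $(I,J)$-symmetrizer does. Then there are $I'\supset I$ and $J'\supset J$, with $(I',J')\neq(I,J)$, such that $(I',J')$-symmetrizers of all lengths exist.
\end{lemma}
For $k\notin I$, we say that $q\in\mathcal P(\mathbf S^n)$ \emph{masks $k$ on $I$-views} if $W(v,q)$ does not depend on the component $T_k$ of $v\in\mathbf V_I^n$.
\begin{lemma}\label{lem:mask}
If for every $n$ some $q\in\mathcal P(\mathbf S^n)$ masks $k$ on $\emptyset$-views, then sender $k$ can be silenced.
\end{lemma}
The last one provides the classical code.
\begin{lemma}\label{lem:code}
Suppose that there is no $(\emptyset,\emptyset)$-symmetrizer of some length $\ell$, and that for some $n$ no $q\in\mathcal P(\mathbf S^n)$ masks $k$ on $\emptyset$-views. Then $C_k^\cl>0$.
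\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:criterion}]
Lemma \ref{lem:attack} shows that 3) implies 2), and clearly 2) implies 1). Assume that 3) fails. If $(\emptyset,\emptyset)$-symmetrizers of all lengths existed, at most $2K$ applications of Lemma \ref{lem:report} would give a $([K],[K])$-symmetrizer of length one. Such a symmetrizer is closed, because a $[K]$-view equals its revealed part. This contradiction establishes the first hypothesis of Lemma \ref{lem:code}. The second follows from Lemma \ref{lem:mask}. Hence $C_k^\cl>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The first line follows from Theorem \ref{thm:criterion} and $C_k^\cl\leq C_k^\en\leq C_k^\ns$. Now let $\tilde C_k^\ns>0$. There is a no-signalling code of some length $n$ with $M_k\geq2$ and error below $\frac14$. It is a causal code of length one for the channel $(w^{\otimes n},p^{\otimes n})$. By Lemma \ref{lem:attack}, statement 3) fails for that channel. By Theorem \ref{thm:criterion}, sender $k$ has a positive rate on it with causal classical codes. These are non-causal classical codes for $(w,p)$, so $\tilde C_k^\cl>0$. The other implications are inclusions of classes of codes.
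\end{IEEEproof}

The criterion simplifies when James cannot silence anyone.
\begin{corollary}\label{cor:generic}
Let the jammer be blind and unconstrained, and suppose that no sender can be silenced. Regard $w$ as an AVC with a single input $(x,a)$, where $p(x)>0$. If this AVC is symmetrizable, then $C_k^\ns=0$ for all $k$. Otherwise $C_k^\cl>0$ for all $k$.
\end{corollary}
\begin{IEEEproof}
If a closed $(I,J)$-symmetrizer has $I\neq[K]$, then any $U(v')$ silences the senders outside $I$. The same applies to $J$ and $U'$. Only $I=J=[K]$ remains. In this case $\frac12(U+U')$ is a symmetrizer in the usual sense \eqref{eq:usual}. Conversely, a usual symmetrizer serves as both $U$ and $U'$.
\end{IEEEproof}
In this situation, separated classical senders can communicate exactly when one party could who chose all the inputs and also all the states.

We now turn to the two features of the jammer in \cite{noetzel}. Let $K=2$, and write $x,y$ for the states and $a,b$ for the inputs of Alice and Bob. The states are independent uniform bits, and $a,b,s\in\{0,1\}$. The environment draws two further independent bits $t$ and $e$ with means $\eta$ and $\lambda$, which the senders do not see. The channel $\mathcal N_{\eta,\lambda}$ has output
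\begin{align}\label{eq:channel}
c=d+e\cdot s,\qquad d:=t\cdot(a\oplus b\oplus xy),
\end{align}
where $+$ is addition of integers. Put $\omega:=\frac{2+\sqrt2}{4}$.

\begin{theorem}\label{thm:examples}
In each of the following settings, $\tilde C_1^\cl=\tilde C_2^\cl=0$, while $C_1^\en>0$ and $C_2^\en>0$.
\begin{enumerate}
\item The channel is $\mathcal N_{1,1}$. James is blind and must obey $|s^n|\leq\Lambda n$, where $\frac34<\Lambda<\omega$.
\item The channel is $\mathcal N_{\eta,\lambda}$ with $\eta=0.2$ and $\lambda=0.17$. James has no power constraint, and he draws $s^n$ from an arbitrary conditional distribution given $e^n$.
\end{enumerate}
\end{theorem}
The entangled senders use the EPR modulation of \cite{noetzel}.
\begin{lemma}\label{lem:epr}
On $\mathcal N_{\eta,1}$, with a blind jammer subject to $|s^n|\leq\Lambda n$ and $0<\Lambda<\eta\omega$, both $C_1^\en$ and $C_2^\en$ are positive.
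\end{lemma}
The classical bound in 2) rests on two known results. Ambainis \cite[Theorem 1]{ambainis} proved that, for every $n$, classical players win all of $n$ parallel CHSH games with probability at most $\varphi^n$, where $\varphi:=\frac{1+\sqrt5}{4}$. The other result is a form of Talagrand's thinning conjecture, which Fang and Wang \cite{fang-wang} proved using a method of Li \cite{li}.
\begin{lemma}[Thinning]\label{lem:thinning}
Let $D\subset[n]$ be random, with $\mathbb P(B\subset D)\leq\varphi^{|B|}$ for all $B\subset[n]$. Let $D_\eta$ keep each element of $D$ independently with probability $\eta$. If $\eta,\lambda\in(0,1)$ satisfy
\begin{align}\label{eq:odds}
\varphi\,\eta(1-\lambda)\leq\lambda(1-\eta),
\end{align}
then there is a coupling with $D_\eta\subset E$ almost surely, where $E$ contains each element of $[n]$ independently with probability $\lambda$.
\end{lemma}
Since the constant matters here, a proof is included in the Appendix.

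\begin{IEEEproof}[Proof of Theorem \ref{thm:examples}]
Take a classical code with $M=M_1M_2\geq2$, not necessarily causal. Let $(m',d'^n)$ be an independent copy of $(m,d^n)$. Suppose James can arrange that $c^n=d^n+d'^n$ on an event $G$ which is invariant under exchanging the two copies. On $G\cap\{m\neq m'\}$ the decoder returns $m$ and $m'$ with equal probability. Its error is therefore at least
\begin{align}\label{eq:imitation}
\tfrac12\,\mathbb P(G\cap\{m\neq m'\}).
\end{align}

1) James simulates the copy. He sends $d'^n$ if $|d'^n|\leq\Lambda n$, and zeroes otherwise. Fix the messages, the shared randomness and all states at times other than $j$. The CHSH inequality, with Alice's answer flipped, gives $\mathbb P(d_j=1)\leq\frac34$. By Markov's inequality,
\begin{align*}
\mathbb P\big(|d^n|\leq\Lambda n\,\big|\,m\big)\geq\delta:=1-\tfrac{3}{4\Lambda}>0
\end{align*}
for every $m$. Let $G$ be the event that both copies have weight at most $\Lambda n$. Then \eqref{eq:imitation} is at least $\delta^2/4$, whatever the length. The entangled part is Lemma \ref{lem:epr}.

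2) Let $D$ be the set of times at which $a\oplus b\oplus xy=1$ in the copy. Given $B\subset[n]$, fix the messages, the shared randomness and the states outside $B$, and flip Alice's answers. The bound of Ambainis gives $\mathbb P(B\subset D)\leq\varphi^{|B|}$. The string $d'^n$ is the indicator of $D_\eta$. Condition \eqref{eq:odds} holds, since $0.166\,\varphi<0.135<0.136$. Thus $(m',d'^n)$ can be coupled with $e^n$ so that $d'_j\leq e_j$ for all $j$. James draws $(m',d'^n)$ from its conditional law given $e^n$ and sends $s^n=d'^n$. As $e^n$ is independent of $(m,d^n)$, he obtains an independent copy, and $c^n=d^n+d'^n$ always. By \eqref{eq:imitation} the error is at least $\frac14$.

For the entangled senders, note that $\eta\omega>0.1707>\lambda$. Choose $\Lambda\in(\lambda,\eta\omega)$ and use the codes of Lemma \ref{lem:epr}. For every strategy of James, the sequence $(e_js_j)_{j\leq n}$ is independent of $(m,d^n)$. Its weight is at most $|e^n|$, which exceeds $\Lambda n$ with probability tending to zero. So the error tends to zero.
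\end{IEEEproof}

\begin{remark}\label{rem:memory}
Theorem \ref{thm:main} fails if classical senders may use only their current state. Consider the channel
\begin{align*}
c=(a\oplus b\oplus xy)+(s\oplus t),
\end{align*}
where $t$ is an unobserved bit with mean $\frac14$ and James is blind and unconstrained. Suppose the senders use Shannon strategies. Given the messages and the shared randomness, the bits $a_j\oplus b_j\oplus x_jy_j$ are independent with means in $\{\frac14,\frac34\}$. James can reproduce any such law, so \eqref{eq:imitation} bounds the error from below by $\frac14$.

With EPR modulation the means are $1-\omega$ and $\omega$. The proof of Lemma \ref{lem:epr} shows that a symmetrizing jammer would have to give $s\oplus t$ the same means, which he cannot do. So $C_1^\en>0$ by Theorem \ref{thm:avc}.1) in the Appendix. Theorem \ref{thm:main} now gives $C_1^\cl>0$. Here memory of past states can take the place of entanglement in enabling communication.
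\end{remark}

\section{Proofs of Auxiliary Statements}\label{sec:proofs}
We first record a time-ordered version of a standard fact \cite{alsafi-short}.
\begin{lemma}\label{lem:affine}
Every causal no-signalling encoder is an affine combination of causal deterministic encoders.
\end{lemma}
\begin{IEEEproof}
Let $E_k$ be the space of real arrays, indexed by $(a_k^n,m_k,x_k^n)$, that satisfy the linear conditions for sender $k$ in Definition \ref{def:code}.3). It contains the positive constant arrays, so it is spanned by its nonnegative elements. Each of these is a multiple of a kernel $\prod_jP_j(a_{k,j}|m_k,x_k^j,a_k^{j-1})$, and such a kernel is a mixture of deterministic causal rules for sender $k$. Thus these rules span $E_k$. A causal no-signalling encoder satisfies the conditions of every sender, so it lies in $E_1\otimes\cdots\otimes E_K$. It is therefore a linear combination of causal deterministic encoders. Summing over $a^n$ shows that the coefficients add up to one.
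\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:attack}]
Let $Q_I^m$ be the law of $z^n=(x_I^n,a_I^n)$ when $m$ is sent. Suppose that $q_1,\ldots,q_n\in\mathcal P(\mathbf S)$ satisfy $W(v,q_j)=\gamma_j(\cdot|z)$ for all $v\in\mathbf V_I^1$ with revealed part $z$. We claim that, if James uses $q_1\otimes\cdots\otimes q_n$, the output has law
\begin{align}\label{eq:product}
\sum_{z^n}Q_I^m(z^n)\prod_{j=1}^n\gamma_j(c_j|z_j).
\end{align}
Both the output law and \eqref{eq:product} are linear in $Q$. By Lemma \ref{lem:affine} we may assume that $Q$ is causal and deterministic. Condition on $x_I^n$, which fixes $z^n$, and also on $x^{j-1}$ and $c^{j-1}$. The state at time $j$ then has law $p(\cdot|x_{I,j})$, and each sender outside $I$ acts at time $j$ by a fixed Shannon strategy. So $c_j$ has law $\gamma_j(\cdot|z_j)$, which proves the claim.

Suppose that $k$ can be silenced, with $I$ and $q$ as in Definition \ref{def:silence}. James takes $q_j=q$. Since $k\notin I$, the law $Q_I^m$ does not depend on $m_k$. Neither does \eqref{eq:product}, so the error is at least $\frac12$.

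Suppose instead that $(U,U')$ is a closed $(I,J)$-symmetrizer. Write $\gamma(\cdot|z,z')$ for the distribution \eqref{eq:sym}. Extend each revealed part to a view in a fixed way, so that $U(z')$ and $U'(z)$ are defined. James draws a uniform message tuple $m'$ and tosses a fair coin. On heads he draws $z'^n$ from $Q_J^{m'}$ and uses $\bigotimes_jU(z'_j)$. On tails he draws $z^n$ from $Q_I^{m'}$ and uses $\bigotimes_jU'(z_j)$. We apply \eqref{eq:product} with $I$ in the first case and with $J$ in the second. Given $(m,m')$, the output has law
\begin{align*}
\frac12\sum_{z^n,z'^n}&\Big(Q_I^m(z^n)Q_J^{m'}(z'^n)+Q_I^{m'}(z^n)Q_J^m(z'^n)\Big)\\
&\times\prod_{j=1}^n\gamma(c_j|z_j,z'_j).
\end{align*}
This is symmetric in $m$ and $m'$. The probability of a decoding error is thus at least $\frac12\mathbb P(m\neq m')\geq\frac14$. Since James acts independently of the transmission, some fixed $s^n$ does at least as well.
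\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:report}]
Fix a length $\ell$. We append $n$ channel uses that report the first $\ell$ states, and we let $n$ tend to infinity.

\emph{Step 1: Reports.} A \emph{report symbol} for $I$ is a tuple
\begin{align*}
\sigma=\big(z,(g_k)_{k\notin I}\big),\qquad z\in\mathbf Z_I,\quad g_k:\mathbf X_k^\ell\to\mathbf F_k.
\end{align*}
These symbols form a finite product set $\Sigma$. Its coordinates are $z$ and the \emph{entries} $g_k(\xi_k)$, where $k\notin I$ and $\xi_k\in\mathbf X_k^\ell$. For a state sequence $r\in\mathbf X^\ell$ with components $r_k\in\mathbf X_k^\ell$, put
\begin{align*}
\sigma[r]:=\big(z,(g_k(r_k))_{k\notin I}\big)\in\mathbf V_I^1.
\end{align*}
For fixed $r$ this is a coordinate projection of $\Sigma$ onto $\mathbf V_I^1$.

Given $v\in\mathbf V_I^\ell$ and $\sigma^n\in\Sigma^n$, define $v\sigma^n\in\mathbf V_I^{\ell+n}$ as follows. The revealed parts are concatenated. A sender $k\notin I$ follows $v$ up to time $\ell$ and observes states $r_k$. At time $\ell+j$ it uses the Shannon strategy $g_k(r_k)$ from $\sigma_j$. This is a causal strategy. Define $\Sigma'$, its entries $g'_k(\xi'_k)$, and the views $v'\sigma'^n$ in the same way for $J$.

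Let $(U_n,U'_n)$ be an $(I,J)$-symmetrizer of length $\ell+n$. Draw $\sigma^n$ and $\sigma'^n$ independently and uniformly. For $v\in\mathbf V_I^\ell$ and $v'\in\mathbf V_J^\ell$, consider two experiments. In the first, the senders follow $v\sigma^n$ and James uses $U_n(v'\sigma'^n)$. In the second, the senders follow $v'\sigma'^n$ and James uses $U'_n(v\sigma^n)$. By \eqref{eq:sym}, the triple $(\sigma^n,\sigma'^n,c^{\ell+n})$ has the same law in both. The same is then true of $(c^\ell,\Gamma_n)$, where
\begin{align*}
\Gamma_n(c|\sigma,\sigma'):=\frac{|\Sigma||\Sigma'|}{n}\big|\{j:(\sigma_j,\sigma'_j,c_{\ell+j})=(\sigma,\sigma',c)\}\big|.
\end{align*}

\emph{Step 2: The limit.} In the first experiment, let $r$ be the first $\ell$ states and put
\begin{align*}
\Psi_n(s|\sigma'):=\frac{|\Sigma'|}{n}\big|\{j:(\sigma'_j,s_{\ell+j})=(\sigma',s)\}\big|.
\end{align*}
The three random objects $r$, $\sigma^n$ and $(\sigma'^n,s^{\ell+n})$ are independent. The law of $(s^\ell,\Psi_n)$ depends on $v'$, but not on $v$. Given $r$, $\sigma'^n$ and $s^{\ell+n}$, the pairs $(\sigma_j,c_{\ell+j})$ are independent. Hence $\Gamma_n(\cdot|\sigma,\sigma')$ has conditional mean
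\begin{align*}
\sum_s\Psi_n(s|\sigma')\,W(\sigma[r],s),
\end{align*}
and each of its components has conditional variance at most $|\Sigma|^2|\Sigma'|^2/n$. Moreover, $\sum_s\Psi_n(s|\sigma')\to1$ in probability. The same statements hold in the second experiment, with the roles exchanged and with $r'$ and $\Psi'_n$ in place of $r$ and $\Psi_n$.

The arrays $\Psi_n$ and $\Psi'_n$ are bounded, and there are finitely many views of length $\ell$. We can thus pass to a subsequence along which, for all $v$ and $v'$, the laws of $(s^\ell,\Psi_n)$ and $(s^\ell,\Psi'_n)$ converge weakly. Call the limits $\nu_{v'}$ and $\nu'_v$. Under these limits, $\Psi$ maps $\Sigma'$ to $\mathcal P(\mathbf S)$ and $\Psi'$ maps $\Sigma$ to $\mathcal P(\mathbf S)$. For all $v$ and $v'$, the following two procedures therefore give the same law of $(c^\ell,\Gamma)$.
\begin{itemize}
\item[(A)] Draw $r\sim P_v$ and $(s^\ell,\Psi)\sim\nu_{v'}$ independently. Draw $c^\ell\sim w^{\otimes\ell}(\cdot|r,v(r),s^\ell)$ and set
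\begin{align}\label{eq:formA}
\Gamma(\sigma,\sigma')=W(\sigma[r],\Psi(\sigma')).
\end{align}
\item[(B)] Draw $r'\sim P_{v'}$ and $(s^\ell,\Psi')\sim\nu'_v$ independently. Draw $c^\ell\sim w^{\otimes\ell}(\cdot|r',v'(r'),s^\ell)$ and set
\begin{align}\label{eq:formB}
\Gamma(\sigma,\sigma')=W(\sigma'[r'],\Psi'(\sigma)).
\end{align}
\end{itemize}

\emph{Step 3: Some report is audible.} The arrays of the form \eqref{eq:formA} make up a compact set, as do those of the form \eqref{eq:formB}. Since the two laws agree, $\Gamma$ almost surely has both forms. Take such a $\Gamma$. Identify $\mathbf V_I^1$ and $\mathbf V_J^1$ with the report symbols whose maps $g_k$, respectively $g'_k$, are constant. For $u\in\mathbf V_I^1$ and $u'\in\mathbf V_J^1$ we obtain
\begin{align*}
\Gamma(u,u')=W(u,\Psi(u'))=W(u',\Psi'(u)).
\end{align*}
So the restrictions of $\Psi$ and $\Psi'$ form an $(I,J)$-symmetrizer of length one. By assumption it is not closed. Consequently $\Gamma$ depends on at least one entry of $\sigma$ or $\sigma'$. By \eqref{eq:formA} and \eqref{eq:formB}, it depends on at most one entry of each $g_k$ and on at most one entry of each $g'_k$.

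Let $H\subset[K]\setminus I$ and $H'\subset[K]\setminus J$, and let $\xi=(\xi_k)_{k\in H}$ and $\xi'=(\xi'_k)_{k\in H'}$ be tuples of state sequences of length $\ell$. Define $E(\xi,\xi')$ as the event that the entries on which $\Gamma$ depends are exactly
\begin{align*}
g_k(\xi_k)\ \ (k\in H)\qquad\text{and}\qquad g'_k(\xi'_k)\ \ (k\in H').
\end{align*}
These are finitely many Borel events. We have shown that almost surely one of them occurs with $(H,H')\neq(\emptyset,\emptyset)$. Fix such a pair $(H,H')$ for which, for some $v,v',\xi,\xi'$, the event has positive probability. Put $I':=I\cup H$ and $J':=J\cup H'$.

\emph{Step 4: Conditioning on the reports.} Let $\Omega(\xi')$ be the set of all $\Psi$ for which the function
\begin{align*}
(u,\sigma')\mapsto W(u,\Psi(\sigma'))\quad\text{on }\mathbf V_I^1\times\Sigma'
\end{align*}
has the following two properties. Among the Shannon strategies in $u$, it depends exactly on those of the senders in $H$. Among the entries of $\sigma'$, it depends exactly on $g'_k(\xi'_k)$ for $k\in H'$. Since $\sigma\mapsto\sigma[r]$ is a coordinate projection, in procedure (A) we have
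\begin{align}\label{eq:split}
E(\xi,\xi')=\{r_H=\xi\}\cap\{\Psi\in\Omega(\xi')\}.
\end{align}
The first event on the right involves only the states, and the second involves only James. In the same way, in procedure (B),
\begin{align*}
E(\xi,\xi')=\{r'_{H'}=\xi'\}\cap\{\Psi'\in\Omega'(\xi)\}
\end{align*}
for a set $\Omega'(\xi)$ that does not depend on $\xi'$.

Write $P_v(\xi)$ for $P_v(r_H=\xi)$, and call $(v,\xi)$ \emph{admissible} if this is positive. Use the same conventions for $(v',\xi')$. Computing the probability of $E(\xi,\xi')$ in both procedures gives
\begin{align}\label{eq:mass}
P_v(\xi)\,\nu_{v'}(\Omega(\xi'))=P_{v'}(\xi')\,\nu'_v(\Omega'(\xi)).
\end{align}
For admissible pairs it follows that
\begin{align*}
\frac{\nu_{v'}(\Omega(\xi'))}{P_{v'}(\xi')}=\frac{\nu'_v(\Omega'(\xi))}{P_v(\xi)}.
\end{align*}
The left side does not involve $(v,\xi)$, and the right side does not involve $(v',\xi')$. Both therefore equal one constant. By the choice of $(H,H')$, the quantity \eqref{eq:mass} is positive for some pairs, and these are necessarily admissible. So the constant is positive, and $E(\xi,\xi')$ has positive probability for \emph{all} admissible pairs.

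For admissible $(v,\xi)$, let $v_\xi\in\mathbf V_{I'}^\ell$ be obtained from $v$ by revealing the states $\xi_k$ and the inputs $T_k(\xi_k)$ for $k\in H$. Define $v'_{\xi'}\in\mathbf V_{J'}^\ell$ in the same way. Let $q_{v',\xi'}$ be the law of $s^\ell$ under $\nu_{v'}$, given $\Psi\in\Omega(\xi')$. Let $q'_{v,\xi}$ be its law under $\nu'_v$, given $\Psi'\in\Omega'(\xi)$. By \eqref{eq:split} and its counterpart, the law of $c^\ell$ given $E(\xi,\xi')$ is
\begin{align}\label{eq:newsym}
W(v_\xi,q_{v',\xi'})=W(v'_{\xi'},q'_{v,\xi}).
\end{align}
Every $I'$-view equals $v_\xi$ for some admissible pair, as one sees by taking $T_k$ constant for $k\in H$. Fix one such pair for each $I'$-view, and likewise for each $J'$-view. Then \eqref{eq:newsym} defines an $(I',J')$-symmetrizer of length $\ell$.

\emph{Step 5: All lengths.} The pair $(I',J')$ may depend on $\ell$, but some pair occurs for infinitely many $\ell$. A symmetrizer of length $\ell+1$ gives one of length $\ell$: extend all views by fixed views of length one, and discard the last symbols of $s^{\ell+1}$ and $c^{\ell+1}$. This pair therefore has symmetrizers of all lengths.
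\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:mask}]
Choose a maximal $I\subset[K]\setminus\{k\}$ such that, for every $n$, some $q_n\in\mathcal P(\mathbf S^n)$ masks $k$ on $I$-views. For $\Psi\in\mathcal P(\mathbf S)$, let $H(\Psi)$ be the set of senders outside $I$ on whose Shannon strategies the map $u\mapsto W(u,\Psi)$, $u\in\mathbf V_I^1$, depends. If $H(\Psi)=\emptyset$ for some $\Psi$, then $k$ can be silenced. Assume that there is no such $\Psi$.

Fix $\ell$. Run the first experiment of the preceding proof with $\Sigma'$ a single point and with James using $q_{\ell+n}$. As in Step 2, along a subsequence we obtain procedure (A) with
\begin{align*}
\Gamma(\sigma)=W(\sigma[r],\Psi),\qquad(s^\ell,\Psi)\sim\nu,
\end{align*}
where $\nu$ does not depend on the senders' strategies. For every $\sigma^n$, the law of $c^{\ell+n}$ is unchanged if sender $k$ switches to another causal strategy. The same is thus true of the limit law of $(c^\ell,\Gamma)$. We use this twice.

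First, let sender $k$ ignore $\sigma^n$ and use one fixed Shannon strategy after time $\ell$. The limit $\Gamma$ then depends on no entry of $g_k$. Its law is unchanged, so $k\notin H(\Psi)$ holds $\nu$-almost surely. There is therefore a nonempty $H$ with $k\notin H$ for which $\Omega:=\{\Psi:H(\Psi)=H\}$ has positive probability. Let $q$ be the law of $s^\ell$ given $\Psi\in\Omega$.

Second, let $(v,\xi)$ be admissible. The event that $\Gamma$ depends exactly on the entries $g_i(\xi_i)$, $i\in H$, equals $\{r_H=\xi\}\cap\{\Psi\in\Omega\}$. Given this event, $c^\ell$ has law $W(v_\xi,q)$. This law is unchanged if we replace the component $T_k$ of $v$. So $q$ masks $k$ on $(I\cup H)$-views of length $\ell$.

Some $H$ occurs for infinitely many $\ell$, and masking passes to shorter lengths as in Step 5. This contradicts the maximality of $I$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:code}]
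We follow the prefix construction of Ahlswede \cite{ahlswede}. The AVC with input $v\in\mathbf V_\emptyset^\ell$, state $s^\ell$ and output law $W(v,s^\ell)$ is not symmetrizable. By Theorem \ref{thm:avc}.1), a uniform message known to all senders can be sent to Charlie at a positive rate with causal strategies.

Consider a second AVC $L$. Its input is a causal strategy $T_k$ of length $n$, and its state is $s^n$. It draws the tuple $T_{-k}$ of causal strategies of the other senders uniformly, and it outputs $T_{-k}$ together with $c^n\sim W((T_k,T_{-k}),s^n)$. No $q\in\mathcal P(\mathbf S^n)$ masks $k$. So for every $q$, a uniform input has positive mutual information with the output. By continuity and compactness, the minimum over $q$ is positive. Theorem \ref{thm:avc}.3) gives $R>0$ and families of $N^2$ codes for $L$ of length $N$ with $\lfloor2^{NR}\rfloor$ messages.

A \emph{seed} consists of an index in $[N^2]$ and a sequence of $N$ tuples $T_{-k}$. There are $2^{O(N)}$ seeds. Take a code of length $O(N)$ for the first AVC that has at least as many messages as there are seeds. Discard at most half of its messages, so that their number is a multiple of the number of seeds. This at most doubles the error, and a uniform message now determines a uniform seed.

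The senders draw such a message from their shared randomness and transmit it. In the following $N$ blocks of length $n$, the other senders use the strategies in the seed. Sender $k$ encodes its own message with the code that the seed names. Charlie decodes the seed and then applies the decoder of that code. For each fixed jamming sequence, the error is at most the error of the prefix plus the error for $L$ averaged over the family. Both tend to zero uniformly in the jamming sequence. The total length is $O(N)$, and other lengths are reached by padding. Hence $C_k^\cl>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:epr}]
In each channel use, Alice and Bob measure a fresh EPR pair with the optimal CHSH measurements. Their outcomes satisfy $\alpha\oplus\beta=xy$ with probability $\omega$ \cite{chsh,noetzel}. Alice sends $a=\alpha\oplus u$ for a code symbol $u\in\{0,1\}$, and Bob sends $b=\beta$. This gives an AVC with output $d+s$, in which $d$ has mean $p_0=\eta(1-\omega)$ for $u=0$ and mean $p_1=\eta\omega$ for $u=1$.

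Let $U$ be a symmetrizer of this AVC, and put $q_u:=U(1|u)$. The sum of independent bits with means $p_0,q_1$ then has the same law as the sum of independent bits with means $p_1,q_0$. Comparing the expectations and the probabilities of the value $2$ gives
\begin{align*}
p_0+q_1=p_1+q_0,\qquad p_0q_1=p_1q_0.
\end{align*}
So $\{p_0,q_1\}=\{p_1,q_0\}$ as multisets. Since $p_0\neq p_1$, we get $q_u=p_u$. For the input distribution concentrated on $u=1$, every symmetrizer thus has cost $\eta\omega>\Lambda$. Theorem \ref{thm:avc}.2) gives $C_1^\en>0$. Exchanging the roles of Alice and Bob gives $C_2^\en>0$.
\end{IEEEproof}

\section{Conclusion}
On a finite multiple-access channel with i.i.d.\ states and a blind, unconstrained jammer, nonlocal correlations among the senders cannot give a positive rate to a sender who has none with hidden shared randomness. A power constraint alone, or knowledge of the environment alone, is enough to make this possible on suitable channels.

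Our argument uses compactness and gives no lower bound on the classical rate. It would be interesting to know how much memory of past states a classical code needs. We also leave open a single-letter criterion for non-causal state information.

\section{Appendix}
\subsection{The results on AVCs that are used}
Let $L(c|u,s)$ be an AVC with finite alphabets. A channel $U(s|u)$ is a symmetrizer of $L$ if
\begin{align}\label{eq:usual}
\sum_sL(c|u,s)U(s|u')=\sum_sL(c|u',s)U(s|u)
\end{align}
for all $u,u',c$. The AVC is symmetrizable if it has a symmetrizer. Capacity refers to deterministic codes and to the error averaged over messages.
\begin{theorem}\label{thm:avc}
The following hold.
\begin{enumerate}
\item (\cite[Theorem 1]{csiszar-narayan}) If $L$ is not symmetrizable, its capacity is positive.
\item (\cite[Theorem 3]{csiszar-narayan}) Let $l$ be a cost function on the states with minimum zero, and let $\Lambda>0$. Suppose there is an input distribution $P$ such that $\sum_{u,s}P(u)U(s|u)l(s)>\Lambda$ for every symmetrizer $U$. Then the capacity under the constraint $\sum_jl(s_j)\leq n\Lambda$ is positive.
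\item (\cite{bbt,ahlswede}) Suppose that, for some input distribution, the mutual information over the channel $\sum_sq(s)L(\cdot|\cdot,s)$ has a positive minimum over $q$. Then there are $R>0$ and, for each $N$, a family of $N^2$ deterministic codes of length $N$ with $\lfloor2^{NR}\rfloor$ messages, such that the error averaged over the family tends to zero uniformly in the state sequence.
\end{enumerate}
\end{theorem}

\subsection{The thinning lemma}
We claim no novelty for Lemma \ref{lem:thinning}. The use of the biased Fourier basis in this context is due to Li \cite{li}, and the second-moment argument below is of the kind presented by Park and Talagrand \cite{park-talagrand}.

\begin{IEEEproof}[Proof of Lemma \ref{lem:thinning}]
Identify sets with their indicators, and let $\mu_\lambda$ be the law of $E$. By Strassen's theorem \cite{strassen}, the coupling exists if $\mathbb P(D_\eta\in\mathcal D)\geq\mu_\lambda(\mathcal D)$ for every nonempty family $\mathcal D$ that is closed under taking subsets. Let $Y$ have law $\mu_\lambda(\cdot|\mathcal D)$, and put $h_B:=\mathbb E\prod_{j\in B}(Y_j-\lambda)$. Parseval's identity for the density of $Y$ with respect to $\mu_\lambda$ reads
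\begin{align}\label{eq:parseval}
\sum_{B\subset[n]}\frac{h_B^2}{(\lambda(1-\lambda))^{|B|}}=\frac1{\mu_\lambda(\mathcal D)}.
\end{align}
Fix a value of $D$ and put $\theta:=\eta/\lambda$. Define a signed measure on $\{0,1\}^D$ by
\begin{align*}
\zeta(y):=\mathbb E\prod_{j\in D}\big(y_j\theta Y_j+(1-y_j)(1-\theta Y_j)\big).
\end{align*}
It has total mass one. The product vanishes unless $y\subset Y$, so $\zeta$ is supported in $\mathcal D$. For $B\subset D$ we have $\sum_y\zeta(y)\prod_{j\in B}(y_j-\eta)=\theta^{|B|}h_B$. The Cauchy--Schwarz inequality and Parseval's identity for the product measure with parameter $\eta$ on $\{0,1\}^D$ give
\begin{align*}
1&\leq\mathbb P(D_\eta\in\mathcal D\,|\,D)\cdot Z_D,\\
Z_D&:=\sum_{B\subset D}\Big(\frac{\theta^2}{\eta(1-\eta)}\Big)^{|B|}h_B^2.
\end{align*}
Condition \eqref{eq:odds} is equivalent to $\frac{\varphi\theta^2}{\eta(1-\eta)}\leq\frac1{\lambda(1-\lambda)}$. Together with $\mathbb P(B\subset D)\leq\varphi^{|B|}$ and \eqref{eq:parseval}, it gives $\mathbb EZ_D\leq1/\mu_\lambda(\mathcal D)$. By Jensen's inequality, $\mathbb P(D_\eta\in\mathcal D)\geq\mathbb E[1/Z_D]\geq\mu_\lambda(\mathcal D)$.
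\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{quek-shor} Y. Quek and P. W. Shor, ``Quantum and superquantum enhancements to two-sender, two-receiver channels,'' \emph{Phys. Rev. A}, vol. 95, 052329, 2017.
\bibitem{leditzky} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' \emph{Nature Commun.}, vol. 11, 1497, 2020.
\bibitem{seshadri} A. Seshadri, F. Leditzky, V. Siddhu, and G. Smith, ``On the separation of correlation-assisted sum capacities of multiple access channels,'' arXiv:2205.13538.
\bibitem{pereg-deppe-boche} U. Pereg, C. Deppe, and H. Boche, ``The multiple-access channel with entangled transmitters,'' \emph{IEEE Trans. Inf. Theory}, vol. 71, 2025.
\bibitem{yao-jafar} Y. Yao and S. A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412.
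\bibitem{alsafi-short} S. W. Al-Safi and A. J. Short, ``Simulating all nonsignaling correlations via classical or quantum theory with negative probabilities,'' \emph{Phys. Rev. Lett.}, vol. 111, 170403, 2013.
\bibitem{mestel} D. Mestel, ``Beware of Greeks bearing entanglement? Quantum covert channels, information flow and non-local games,'' arXiv:2202.02069.
\bibitem{noetzel} J. N\"otzel, ``Entanglement-enabled communication,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 1, no. 2, 2020, arXiv:1910.03796.
\bibitem{chsh} J. F. Clauser, M. A. Horne, A. Shimony, and R. A. Holt, ``Proposed experiment to test local hidden-variable theories,'' \emph{Phys. Rev. Lett.}, vol. 23, pp. 880--884, 1969.
\bibitem{bbt} D. Blackwell, L. Breiman, and A. J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol. 31, pp. 558--567, 1960.
\bibitem{ericson} T. Ericson, ``Exponential error bounds for random codes in the arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, pp. 42--48, 1985.
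\bibitem{csiszar-narayan} I. Csisz\'ar and P. Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, pp. 181--193, 1988.
\bibitem{gubner} J. A. Gubner, ``On the deterministic-code capacity of the multiple-access arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, pp. 262--275, 1990.
\bibitem{ahlswede-cai} R. Ahlswede and N. Cai, ``Arbitrarily varying multiple-access channels. I. Ericson's symmetrizability is adequate, Gubner's conjecture is true,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 742--749, 1999.
\bibitem{wiese-boche} M. Wiese and H. Boche, ``The arbitrarily varying multiple-access channel with conferencing encoders,'' arXiv:1105.0319.
\bibitem{pereg-steinberg-mac} U. Pereg and Y. Steinberg, ``The capacity region of the arbitrarily varying MAC: With and without constraints,'' arXiv:1901.00939.
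\bibitem{pereg-steinberg-si} U. Pereg and Y. Steinberg, ``A study on arbitrarily varying channels with causal side information at the encoder,'' arXiv:1701.03342.
\bibitem{chen-boche} Y. Chen and H. Boche, ``Robust joint message and state transmission under arbitrarily varying jamming,'' arXiv:2501.10896.
\bibitem{lapidoth-steinberg} A. Lapidoth and Y. Steinberg, ``The multiple-access channel with causal side information: Double state,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 3, 2013.
\bibitem{noetzel-seitz} J. N\"otzel and F. Seitz, ``Entanglement enabled data transmission over an arbitrarily varying channel,'' arXiv:2605.00132.
\bibitem{yao-jafar-zero} Y. Yao and S. A. Jafar, ``Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT,'' arXiv:2603.20416.
\bibitem{ambainis} A. Ambainis, ``Optimal bounds on the classical value of the repeated CHSH game,'' arXiv:2608.16439.
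\bibitem{fang-wang} X. Fang and T. Wang, ``A note on a result of Chen Li: The thinning problem via the kernel method,'' arXiv:2609.18458.
\bibitem{li} C. Li, ``On $p$-spread measures,'' arXiv:2609.08967.
\bibitem{ahlswede} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol. 44, pp. 159--175, 1978.
\bibitem{park-talagrand} J. Park and M. Talagrand, ``AI's solution of Conjecture 9.1,'' arXiv:2609.33644.
\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 423--439, 1965.
\end{thebibliography}
\end{document}
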